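# Limits of Initial Distribution Design for Policy Gradient Methods in Discrete-time Static Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In static output feedback (SOF) control with quadratic cost, the stationary points found by policy gradient depend on the distribution of the initial state. We ask whether this dependence can be used to obtain global convergence. Call a compact set of stabilizing gains a *trap* if the gradient flow cannot leave it under any initial distribution. For plants of any order with one input or one output, we prove that a trap which is a Euclidean ball contains a globally optimal gain for every initial distribution, even if the stabilizing set is disconnected. For the same plants, any two traps intersect, whatever their shapes. The restriction to balls is sharp. For every axis ratio in $(1,\sqrt2]$, we construct a plant with two inputs and one output that has an elliptical trap containing no optimal gain for the identity covariance. At ratio $\sqrt2$, the loss can exceed any prescribed factor. For a scalar gain, every trap contains an optimum. Even then, there are four-state plants on which no sequence of distributions takes monotone descent from a certain starting gain to within a prescribed factor of the optimal cost.

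**Index Terms:** static output feedback, policy gradient, initial state distribution, global optimality

## I. Introduction

Reinforcement learning (RL) algorithms are often trained from initial states that differ from those met in operation. A well-chosen restart distribution can turn local improvement into a global guarantee [2], and a curriculum of such distributions can guide a policy through a difficult task [3]. Linear systems offer a setting in which the limits of this technique can be studied exactly.

For the linear quadratic regulator (LQR) with state feedback, every positive definite initial covariance gives global convergence to the same gain [4]. Singular covariances are studied in [5]. For static output feedback (SOF), the optimal gain has long been known to depend on the initial state [6]. The stabilizing set can be disconnected, and one component can contain several local minima [7], [8]. Stabilization itself is NP-hard, already with a single input [9], [10].

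Duan *et al.* [1] proved that the vanilla, natural and Gauss-Newton policy gradient methods converge to stationary points of the discrete-time SOF cost. Their Proposition 1 observes that a stationary point is influenced by the initial distribution unless it implements the optimal state feedback. It does not say how large this influence must be, or whether it can remove a poor local minimum. Related continuation methods vary the discount factor [11], [12]. We know of no earlier result on what can be achieved in SOF by varying the initial distribution during training.

We address this question through *traps*, the compact sets that the gradient flow cannot leave under any initial distribution. The contributions are as follows.

1. With one input or one output, a ball that is a trap contains a global minimizer for every distribution (Theorem 1). Indeed, inversion in its boundary maps each exterior stabilizing gain to a gain that is at least as good from every initial state. This is a lower bound on the influence of the distribution, and the observation in [1] is the case of radius zero.
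2. For the same plants, any two traps intersect (Theorem 2). Hence, in all but at most one component of the stabilizing set, changes of distribution can drive the cost to arbitrarily large values.
3. Distribution design cannot make the guarantees of [1] global. With two inputs and one output, the conclusion of Theorem 1 fails for ellipses arbitrarily close to a circle. An ellipse of axis ratio $\sqrt2$ can confine the small-step vanilla and natural methods to arbitrarily poor gains (Theorem 3). For a scalar gain, a one-way barrier can block all three methods whenever their steps are monotone (Theorem 4).

The first two results come from an identity for the cost along rank-one lines of gains, which holds for every plant order. They describe the landscape and do not provide an efficient algorithm.

**Notation.** $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Balls are closed and are taken in this norm. For symmetric matrices, $\succ$ and $\succeq$ denote the definite and semidefinite orders. A sequence $y_t$ has generating function $y(z)=\sum_{t\ge0}y_tz^t$.

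## II. Problem Statement

Consider the plant and controller
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad u_t=-Ky_t,
$$
with $n$ states, $m$ inputs and $d$ outputs. Put $A_K=A-BKC$, and let $\mathbb K$ be the set of gains for which $A_K$ is Schur stable. We adopt the hypotheses of [1].

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, $C$ has full row rank, $\mathbb K\ne\emptyset$, and the weights satisfy $Q\succ0$ and $R\succ0$.

A distribution enters the cost only through $X=\mathbb E[x_0x_0^\top]\succ0$. For $K\in\mathbb K$,
$$
J_X(K)={\rm Tr}(P_KX),\qquad P_K=Q+C^\top K^\top RKC+A_K^\top P_KA_K .
$$
The sublevel sets of $J_X$ are compact [1, Lemmas 3 and 4]. Therefore the gradient flow
$$
\dot K=-\nabla J_X(K) \tag{1}
$$
exists for all positive times and stays in $\mathbb K$.

The vanilla method is the Euler discretization of (1). The natural method multiplies the gradient on the right by $(C\Sigma_KC^\top)^{-1}$, where $\Sigma_K=X+A_K\Sigma_KA_K^\top$. The Gauss-Newton method also multiplies it on the left by $H_K^{-1}$, where $H_K=R+B^\top P_KB$. Thus the first two flows have the same orbits if $d=1$, and all three do if $m=d=1$.

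**Definition 1.** A *curriculum* is a finite concatenation of flows (1), each with its own $X\succ0$ and duration. The set of gains reachable from $K_0$ by curricula is $\mathcal R(K_0)$. The gain $K_0$ is *safe* if $J_I$ is bounded on $\mathcal R(K_0)$. A *trap* is a nonempty compact subset of $\mathbb K$ that is forward invariant under (1) for every $X\succ0$.

A curriculum may be chosen with full knowledge of the plant. If $K_0$ is safe, the closure of $\mathcal R(K_0)$ is a connected trap. Indeed, it lies in a compact sublevel set, and each flow map is continuous and maps $\mathcal R(K_0)$ into itself.

**Problem 1 (Optimality of Traps).** Must a trap contain a global minimizer of $J_X$ for every $X\succ0$?

## III. Gradients and Cost Differences

Let $E_K=RKC-B^\top P_KA_K$. For $K,L\in\mathbb K$ and $\Delta=L-K$, subtracting the Lyapunov equations gives the standard performance difference identity [1], [4]:
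$$
(P_L-P_K)-A_L^\top(P_L-P_K)A_L
=C^\top\Delta^\top E_K+E_K^\top\Delta C+C^\top\Delta^\top H_K\Delta C. \tag{2}
$$
Write $P_K'[Z]$ for the derivative of $P_K$ in the direction $Z$. Then $\langle\nabla J_X(K),Z\rangle={\rm Tr}(P_K'[Z]X)$.

**Lemma 1 (Boundary Condition).**

(i) If $K$ is a nearest point of a trap to a matrix $L$, then $P_K'[L-K]\succeq0$.

(ii) The set $\{K\}$ is a trap if and only if $E_K=0$. In that case $P_L\succeq P_K$ for all $L\in\mathbb K$.

*Proof.* The flow starting at $K$ cannot get closer to $L$. Hence ${\rm Tr}(P_K'[L-K]X)\ge0$ for all $X\succ0$, which proves (i).

The set $\{K\}$ is a trap exactly when $P_K'[Z]=0$ for all $Z$. By (2), this means $C^\top Z^\top E_K+E_K^\top ZC=0$ for all $Z$. For row vectors $c\neq0$ and $e$, the equation $c^\top e+e^\top c=0$ forces $e=0$. Taking $Z$ of rank one shows that the condition is equivalent to $E_K=0$. The right side of (2) is then positive semidefinite. ∎

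We now restrict the cost to a rank-one line
$$
K(k)=K_0+kfw^\top,\qquad 0\ne f\in\mathbb R^m,\quad 0\ne w\in\mathbb R^d .
$$
Let $\mathcal I=\{k:K(k)\in\mathbb K\}$. This set is open and may be disconnected. We abbreviate the subscript $K(k)$ to $k$ and define
$$
b=Bf,\qquad c=w^\top C\ne0,\qquad e_k=f^\top E_k,\qquad h_k=f^\top H_kf .
$$
For $k,l\in\mathcal I$, let
$$
D(k,l)=\frac{P_k-P_l}{k-l},\qquad D(k,k)=P_k' .
$$
Since $A_k=A_l-(k-l)bc$, identity (2) becomes
$$
D(k,l)-A_k^\top D(k,l)A_k=c^\top e_l+e_l^\top c+(k-l)h_l\,c^\top c. \tag{3}
$$

We will also use the scalar
$$
\Psi_l:=h_l-2e_l(I-A_l)^{-1}b>0. \tag{4}
$$
To check its sign, put $\bar x=(I-A_l)^{-1}b$ and $\bar u=f-K(l)C\bar x$. The Lyapunov equation for $P_l$, together with $\bar x=A_l\bar x+b$, gives $\Psi_l=\bar x^\top Q\bar x+\bar u^\top R\bar u$. The vectors $\bar x$ and $\bar u$ cannot both vanish.

The pair $(c,A_k)$ need not be observable. Its unobservable subspace $\mathcal N$ does not depend on $k$.

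**Lemma 2 (Observable Reduction).** Suppose $P_l'$ is positive or negative semidefinite for some $l\in\mathcal I$. Then $e_kx=0$ and $D(k,k')x=0$ for all $k,k'\in\mathcal I$ and $x\in\mathcal N$.

*Proof.* For $x\in\mathcal N$, equation (3) gives
$$
x^\top P_l'x=2\sum_{t\ge0}(e_lA_l^tx)(cA_l^tx)=0 .
$$
Semidefiniteness yields $P_l'x=0$. Apply (3) with $k=l$ to $x$. Since $A_lx\in\mathcal N$, we obtain $c^\top e_lx=0$, so $e_lx=0$.

The right side of (3) now annihilates $\mathcal N$ for every $k$, and so does its series solution $D(k,l)$. Thus $P_kx$ is independent of $k$, which gives $D(k,k')x=0$. In particular $P_k'x=0$, and $e_kx=0$ follows as before. ∎

Under this hypothesis, (3) and (4) pass to the quotient $\mathbb R^n/\mathcal N$, where the pair is observable. Semidefiniteness of each $D(k,k')$ is unaffected.

## IV. Cost Function Properties

Suppose that $(c,A_k)$ is observable, after the reduction if necessary, and let $\nu\ge1$ be the state dimension. Its observability Gramian is
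$$
O_k=\sum_{t\ge0}(A_k^\top)^tc^\top cA_k^t\succ0 .
$$

**Lemma 3 (Bi-affine Structure).** In the observable case, the matrix
$$
N(k,l)=O_k^{-1}D(k,l)O_l^{-1}
$$
is affine in each variable on all of $\mathcal I\times\mathcal I$.

*Proof.* Fix $l\in\mathcal I$. Put $\delta=k-l$, $W_k(z)=(I-zA_k)^{-1}$ and $a_k(z)=\det(I-zA_k)$. The rank-one update formulas give
$$
a_k=a_l(1+\delta z\,cW_lb),\qquad a_k\,cW_k=a_l\,cW_l,\qquad W_k=W_l-\delta zW_lb\,cW_k .
$$
Hence $p_x(z):=a_k(z)cW_k(z)x$ is a polynomial of degree less than $\nu$ that does not depend on $k$. By observability, $x\mapsto p_x$ is a bijection onto these polynomials. We use the coefficients of $p_x$ as state coordinates, and call them *coefficient coordinates*.

Define a matrix $F_k$ by $p_{F_kx}=a_ke_lW_kx$. The update formulas yield
$$
p_{F_kx}=\frac{a_k}{a_l}\,p_{F_lx}-\delta z\,(e_lW_lb)\,p_x. \tag{5}
$$
Therefore $F_k$ is affine in $k$. Its definition also gives $cA_k^tF_k=e_lA_k^t$ for all $t$, so (3) implies
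$$
D(k,l)=O_kF_k+F_k^\top O_k+\delta h_lO_k. \tag{6}
$$

Let $\Gamma$ reverse the coordinates, so that $p_{\Gamma x}(z)=z^{\nu-1}p_x(1/z)$. Put $\chi_k(z)=\det(zI-A_k)=z^\nu a_k(1/z)$. Parseval's identity gives
$$
x^\top O_k\Gamma x'=\frac1{2\pi i}\oint_{|z|=1}\frac{p_x(z)p_{x'}(z)}{a_k(z)\chi_k(z)}\,dz. \tag{7}
$$
The polynomial $p_{F_kx}p_{x'}-p_xp_{F_kx'}$ is zero if $\nu=1$. Otherwise, by the Cauchy-Binet formula, it is a linear combination of $2\times2$ minors of ${\rm adj}(I-zA_k)$. By Jacobi's theorem, each such minor is $\pm a_k$ times a minor of $I-zA_k$ of order $\nu-2$. The polynomial therefore equals $a_kq$ with $\deg q\le\nu-2$.

All $\nu$ zeros of $\chi_k$ lie inside the unit circle. Expanding the contour to infinity gives $\oint q/\chi_k\,dz=0$. By (7),
$$
F_k^\top O_k\Gamma=O_k\Gamma F_k. \tag{8}
$$
Substituting (8) into (6), we find
$$
O_k^{-1}D(k,l)=F_k+\Gamma F_k\Gamma+\delta h_lI. \tag{9}
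$$
The right side is affine in $k$, and hence so is $N(k,l)$. Since $N(k,l)^\top=N(l,k)$, it is also affine in $l$. ∎

The next two lemmas compare gains that may lie in different components of $\mathbb K$. Neither assumes that $(c,A_k)$ is observable.

**Lemma 4 (Inversion Inequality).** On any rank-one line, suppose that $k>1$ and that $-1,1,k,1/k\in\mathcal I$. If $P_{-1}'\preceq0\preceq P_1'$, then $P_k\succeq P_{1/k}$.

*Proof.* By Lemma 2, we may pass to the observable quotient. Put $l=1/k$. Lemma 3 gives
$$
N(k,l)=\frac14\sum_{\sigma,\tau=\pm1}(1+\sigma k)(1+\tau l)N(\sigma,\tau).
$$
Because $kl=1$, the terms with $\sigma\ne\tau$ add up to $\frac{k-l}4\big(N(1,-1)-N(-1,1)\big)$, which is skew-symmetric. Hence
$$
N(k,l)+N(k,l)^\top=\frac{k+l+2}2N(1,1)-\frac{k+l-2}2N(-1,-1)\succeq0, \tag{10}
$$
where we used $k+l>2$ and the congruence of $N(\sigma,\sigma)$ with $P_\sigma'$.

Set $Y=O_l^{-1/2}D(k,l)O_l^{-1/2}$ and $S=O_l^{1/2}O_k^{-1}O_l^{1/2}\succ0$. Multiplying (10) by $O_l^{1/2}$ on both sides gives $SY+YS\succeq0$. If $Yv=\theta v$ with $v\ne0$, then $2\theta\,v^\top Sv\ge0$, so $\theta\ge0$. Thus $D(k,l)\succeq0$. ∎

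**Lemma 5 (Monotonicity).** On any rank-one line, there are no $l<k$ in $\mathcal I$ with $P_l'\succeq0\succeq P_k'$.

*Proof.* Suppose there are. Pass to the observable quotient and use coefficient coordinates. The all-ones vector $\mathbf 1$ satisfies $\mathbf 1^\top x=p_x(1)$ and $\mathbf 1^\top\Gamma=\mathbf 1^\top$. Evaluating (5) at $z=1$ and using (9) gives
$$
\mathbf 1^\top O_k^{-1}D(k,l)=\frac{a_k(1)}{a_l(1)}\mathbf 1^\top O_l^{-1}P_l'+(k-l)\Psi_l\mathbf 1^\top .
$$
Stability implies $a_k(1)>0$. With $v_k=O_k^{-1}\mathbf 1/a_k(1)$, we obtain
$$
v_k^\top D(k,l)v_l-v_l^\top P_l'v_l=(k-l)\,\frac{\Psi_l\,\mathbf 1^\top O_l^{-1}\mathbf 1}{a_k(1)a_l(1)} .
$$
The fraction is positive by (4). The same identity holds with $k$ and $l$ exchanged. Therefore
$$
0\le v_l^\top P_l'v_l<v_k^\top D(k,l)v_l<v_k^\top P_k'v_k\le0,
$$
a contradiction. ∎

**Remark 1.** Identity (8) is a matrix form of the known complex symmetry of truncated Toeplitz operators [13], [14], and the last step of Lemma 4 is a standard Lyapunov argument. To our knowledge, Lemmas 3–5 are new.

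## V. Convergence under Changing Distributions

### A. Round Traps

**Theorem 1.** Let Assumption 1 hold and $\min\{m,d\}=1$. Suppose the ball with center $K_c$ and radius $r\ge0$ is a trap. Then every stabilizing $K$ outside the ball satisfies
$$
P_K\succeq P_{\widetilde K},\qquad \widetilde K=K_c+\frac{r^2(K-K_c)}{\|K-K_c\|_F^2}.
$$
In particular, for every $X\succ0$, the ball contains a minimizer of $J_X$ over all of $\mathbb K$.

*Proof.* The case $r=0$ is Lemma 1(ii). For $r>0$, put $Z=r(K-K_c)/\|K-K_c\|_F$. This matrix has rank one. We have $K=K_c+kZ$ with $k>1$, and $\widetilde K=K_c+Z/k$.

The points $K_c\pm Z$ are the nearest points of the ball to $K_c\pm2Z$. Lemma 1(i) therefore gives $P_{-1}'\preceq0\preceq P_1'$ on this line, and Lemma 4 applies. The last claim follows because $J_X$ attains a minimum on the ball. ∎

Theorem 1 turns first-order information on one sphere into a statement about every component of $\mathbb K$, with no dependence on the order or conditioning of the plant. It is also a quantitative form of [1, Proposition 1]. If, for some $X$, all global minimizers lie farther than $r$ from a stationary point, then no ball of radius at most $r$ about that point confines the flow for all distributions.

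**Remark 2.** Round traps are not limited to plants that can implement the optimal state feedback. Let $d=1$ and $E_{K_c}=0$, and put $\Delta=K-K_c$. By (2),
$$
P_K-P_{K_c}=(\Delta^\top H_{K_c}\Delta)\,O_K,
$$
where $O_K\succ0$ is the observability Gramian of $(C,A_K)$. Hence $P_K'[\Delta]\succ0$ on every sufficiently small sphere. On a fixed such sphere, this inequality survives all small perturbations of the plant and weights, so the ball remains a trap.

With three or more outputs, round traps are much more rigid.

**Proposition 1.** Let Assumption 1 hold, with $d\ge3$ and $m$ arbitrary. If a ball centered at $K_c$ is a trap and $A_{K_c}$ is diagonalizable over $\mathbb C$, then $E_{K_c}=0$. Thus $K_c$ is optimal for every $X\succ0$.

*Proof.* By Lemma 1(ii), we may assume that the radius $r$ is positive. Let $v$ be an eigenvector of $A_{K_c}$. Since $d\ge3$, some real unit vector $w$ satisfies $w^\top Cv=0$.

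For any unit vector $f$, consider the line $K_c+kfw^\top$. Lemma 1(i) gives $P_r'\succeq0$, and the real and imaginary parts of $v$ lie in $\mathcal N$. By Lemma 2, $f^\top E_{K_c}v=0$. The eigenvectors span $\mathbb C^n$, so $E_{K_c}=0$. ∎

### B. Traps of Arbitrary Shape

**Theorem 2.** Let Assumption 1 hold and $\min\{m,d\}=1$. Then any two traps intersect. Consequently:

(i) at most one connected component of $\mathbb K$ contains safe gains;

(ii) if $K^\star\in\mathbb K$ satisfies $E_{K^\star}=0$, then every trap contains $K^\star$.

*Proof.* Suppose two traps are disjoint, and choose a closest pair of points $K_0,K_1$, one from each. The direction $Z=K_1-K_0$ has rank one. Lemma 1(i) gives $P_{K_0}'[Z]\succeq0\succeq P_{K_1}'[Z]$, contradicting Lemma 5.

Claim (i) follows because each safe gain lies in a connected trap. Claim (ii) follows from Lemma 1(ii). ∎

For a scalar gain, Problem 1 has a positive answer without any restriction on shape.

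**Corollary 1.** Let Assumption 1 hold and $m=d=1$. Every trap contains a global minimizer of $J_X$ for every $X\succ0$. From any stabilizing gain, curricula can therefore either approach a global minimizer of any prescribed $J_X$ or make $J_I$ arbitrarily large.

*Proof.* A connected component of a trap is again a trap. It is a compact interval or a point, and hence a ball. Apply Theorem 1. For the second claim, use the closure of $\mathcal R(K_0)$ when $K_0$ is safe. ∎

### C. Limits of Distribution Design

With two gain entries, the answer to Problem 1 becomes negative, even for nearly circular ellipses.

**Theorem 3.** Let $\lambda\in[1/2,1)$ and
$$
1<\Lambda<\frac{2}{\sqrt{2\lambda-1}}-1,
$$
where the upper limit is $+\infty$ for $\lambda=1/2$. There are a plant satisfying Assumption 1 with $(n,m,d)=(7,2,1)$ and a number $r>0$ such that the following hold.

(i) The ellipse $\mathbb T=\{(k_1,k_2)^\top:\lambda k_1^2+k_2^2\le r^2\}$ is a trap. Its interior contains a local minimizer of $J_X$ for every $X\succ0$.

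(ii) Some gain $K^\circ$ in the same component of $\mathbb K$ satisfies $J_I(K)>\Lambda J_I(K^\circ)$ for all $K\in\mathbb T$.

(iii) There is $\bar\eta>0$ such that the vanilla and natural methods, started in $\mathbb T$, stay in $\mathbb T$ for all step sizes $\eta_i\in(0,\bar\eta]$ and all sequences $X_i\succ0$ normalized by ${\rm Tr}(X_i)=1$.

The proof is in Appendix B. The plant has two slowly decaying sinusoidal disturbances, which call for values of $k_1$ with opposite signs. The gain $k_2$ tunes a resonance that initially lies between their frequencies. Moving the resonance past either frequency reverses the sign of that sinusoid in the output, so that one value of $k_1$ serves both. No curriculum can make this move from inside $\mathbb T$.

For scalar gains, Corollary 1 excludes such a trap, but the optimum can still be unreachable. Call a step from $k_i$ to $k_{i+1}$ *monotone* if the segment between them is stabilizing and some $J_{X_i}$, with $X_i\succ0$, is nonincreasing along it.

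**Theorem 4.** For every $\Lambda>1$, there is a plant satisfying Assumption 1 with $(n,m,d)=(4,1,1)$ and the following property. The segment $[0,24/25]$ is stabilizing, and every sequence of monotone steps starting at $k_0=0$ satisfies
$$
J_I(k_i)>\Lambda J_I(24/25)\qquad\text{for all }i .
$$

See Appendix C for the proof.

**Remark 3.** For a scalar gain, the rules in [1, Theorems 1, 3 and 4] all give $k_{i+1}=k_i-\eta J_{X_i}'(k_i)$ with effective step size $\eta\le1/L$. Here $L$ bounds $|J_{X_i}''|$ on the current sublevel set. The derivative cannot change sign during such a step, so the step is monotone. Theorem 4 thus covers all three methods when these rules are applied to the current distribution.

## VI. Examples

### A. Example I: A Round Trap for an Unstable Plant

The first numerical example in [1] has
$$
A=\begin{bmatrix}1.1&0.1\\0&1.1\end{bmatrix},\quad
B=\begin{bmatrix}0\\0.1\end{bmatrix},\quad
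C=\begin{bmatrix}1&1\end{bmatrix},\quad Q=0.25I,\quad R=0.2,
$$
and $\mathbb K=(2.1,22.05)$. In coefficient coordinates, $O_k$ is a symmetric Toeplitz matrix, so (9) shows that $P_k'$ commutes with $\Gamma$. As a quadratic form, $P_k'$ is therefore diagonal in the basis of states with $p_x=1\pm z$. These states are $(-20,21)^\top$ and $(0,1)^\top$, and their costs are
$$
V_+(k)=\frac{5(280k^2-630k+751)}{k-2.1},\qquad
V_-(k)=\frac{20k^2-2.5k+82.75}{(k-2.1)(22.05-k)} .
$$
Each has one critical point in $\mathbb K$, a minimum, located at approximately $3.6386$ and $4.4007$, respectively. Hence $[3.638,4.401]$ is a trap and contains an optimal gain for every distribution. It includes the value $4.0637$ reported in [1] for $X=0.1I$.

### B. Example II: Failure along a Rank-two Line

Let $C=R=I_2$, $Q=\tau I_2$ and
$$
A=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad B=\begin{bmatrix}0&-\gamma\\1&0\end{bmatrix}.
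$$
Along the line $K=kI_2$,
$$
P_k=\frac{\tau+k^2}{1-\gamma^2k^2(2-k)^2}\,{\rm diag}\big(1+(2-k)^2,\ 1+\gamma^2k^2\big).
$$
For $\gamma=1$ and $\tau=0$, both entries have poles at the ends of $(1,1+\sqrt2)$. So there are $k_-<k_+$ in this interval with $P_{k_-}'\prec0\prec P_{k_+}'$.

These signs persist for $\gamma<1$ close to one and small $\tau>0$. The whole segment $[0,k_+]$ is then stabilizing, and $P_0\prec I\preceq P_k$ for $k\in[k_-,k_+]$. The rank-one hypothesis in Lemma 4 cannot be dropped.

## VII. Conclusion

For plants with one input or one output, a ball that confines the gradient flow under all initial distributions contains a global optimum for each of them, and any two traps intersect. The first statement fails for nearly circular ellipses with two inputs and one output. An elliptical trap can also be suboptimal by any factor. Convergence to stationary points therefore cannot, in general, be improved to global convergence by choosing or adapting the initial distribution.

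Two cases of Problem 1 for balls remain open, both with $m\ge2$. One is $d=2$. The other is $d\ge3$ with a nondiagonalizable closed-loop matrix at the center.

## Appendix

### A. Intermediate Lemma

Both constructions use lightly damped modes to sample a frequency response. Let $(A^0,B^0,C^0)$ be a stable single-output system, called the *loop*, with
$$
G(z)=zC^0(I-zA^0)^{-1}B^0 .
$$
Fix $H\succ0$, finitely many distinct frequencies $\omega_j\in(0,\pi)$, and vectors $K_j\in\mathbb R^m$. For $\gamma\in(0,1)$, adjoin states $o_j\in\mathbb C\cong\mathbb R^2$ and set
$$
\begin{aligned}
o_j^+&=\gamma e^{i\omega_j}o_j,& q_j&=\sqrt{1-\gamma^2}\,{\rm Re}\,o_j,\\
\xi^+&=A^0\xi+B^0v,& v&=u+\sum_jK_jq_j,\qquad y=C^0\xi+\sum_jq_j .
\end{aligned} \tag{11}
$$
A gain stabilizes (11) exactly when it stabilizes the loop. Let $O_K^0$ be the observability Gramian of $(C^0,A^0-B^0KC^0)$. Let $\Pi_K$ be the matrix of the quadratic form $\sum_tv_t^\top Hv_t$ in the initial state of (11).

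**Lemma 6 (Frequency Sampling).** As $\gamma\to1$,
$$
\Pi_K\to{\rm diag}\Big((K^\top HK)O_K^0,\ \tfrac12\phi_1(K)I_2,\ \tfrac12\phi_2(K)I_2,\ \dots\Big),
$$
where
$$
\phi_j(K)=\big\|H^{1/2}\big(I+KG(e^{i\omega_j})\big)^{-1}(K-K_j)\big\|^2 .
$$
The convergence holds together with first derivatives in $K$, uniformly on compact sets of stabilizing gains.

*Proof.* Let $y^0(z)=C^0(I-zA^0)^{-1}\xi_0$. Solving (11) with $u=-Ky$ gives
$$
v(z)=-(I+KG(z))^{-1}\Big[Ky^0(z)+\sum_j(K-K_j)q_j(z)\Big],
$$
$$
q_j(z)=\frac{\sqrt{1-\gamma^2}}2\left(\frac{o_{j,0}}{1-\gamma e^{i\omega_j}z}+\frac{\overline{o_{j,0}}}{1-\gamma e^{-i\omega_j}z}\right).
$$
Equip the unit circle with normalized arc length. Each kernel $\sqrt{1-\gamma^2}/(1-\gamma e^{\pm i\omega_j}z)$ has $L^2$ norm one and tends to zero uniformly away from its peak. Its product with a bounded function, or with a kernel having a different peak, therefore tends to zero in $L^1$. It follows that $|q_j|^2$ converges weakly to two point masses of size $|o_{j,0}|^2/4$ at $e^{\pm i\omega_j}$.

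Expand $\sum_tv_t^\top Hv_t$ by Parseval's identity. The products of signals are integrated against functions that, along with their derivatives in $K$, are jointly continuous in $(K,z)$. The cross terms vanish in the limit, and the $j$th diagonal term tends to $\phi_j(K)|o_{j,0}|^2/2$, with the stated uniformity. Finally, if all $o_{j,0}=0$, then $v_t=-Ky_t$, which gives the first block. ∎

### B. Proof of Theorem 3

Write $\mathcal D=\lambda k_1\partial_{k_1}+k_2\partial_{k_2}$ for differentiation along the outward normal $(\lambda k_1,k_2)^\top$. Choose $s>1$ with
$$
2s-1>\Lambda,\qquad s^2(2\lambda-1)<1 .
$$

*Step 1: Model costs.* For $\sigma=\pm1$ and $M>0$, define
$$
g_\sigma=\frac{\sqrt M\,k_1}{1-\sigma k_2},\qquad
\varphi_\sigma=(g_\sigma-\sigma s)^2+\frac{k_2^2}{(1-\sigma k_2)^2}.
$$
We first choose $r<1$ and $M$ so that
$$
\mathcal D\varphi_\pm>0\quad\text{on }\partial\mathbb T. \tag{12}
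$$
The map $K\mapsto-K$ exchanges the two functions, so it suffices to treat $\varphi_+$. Direct differentiation gives
$$
\tfrac12\mathcal D\varphi_+=g_+(g_+-s)\Big(\lambda+\frac{k_2}{1-k_2}\Big)+\frac{k_2^2}{(1-k_2)^3}. \tag{13}
$$
The factor $\lambda+k_2/(1-k_2)$ is positive for $|k_2|<1$, since $\lambda\ge1/2$. Thus (13) is at least
$$
\frac{k_2^2}{(1-k_2)^3}-\frac{s^2}4\Big(\lambda+\frac{k_2}{1-k_2}\Big).
$$
This bound tends to $+\infty$ as $k_2\uparrow1$, and to $(1-s^2(2\lambda-1))/8>0$ as $k_2\downarrow-1$. Hence it is positive for $r_1\le|k_2|<1$, for some $r_1\in(0,1)$ independent of $M$.

Fix $r\in(r_1,1)$. At the remaining boundary points, $|k_2|<r_1$, so $|k_1|\ge\sqrt{r^2-r_1^2}$. For large $M$, we have $|g_+|\ge\sqrt M|k_1|/2>s$ there, and (13) is again positive. This proves (12).

Next, $(1+k_2)(g_-+s)-(1-k_2)(g_+-s)=2s$. The Cauchy-Schwarz and AM-GM inequalities give, on $\mathbb T$,
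$$
\varphi_++\varphi_-\ge\frac{2s^2}{1+k_2^2}+2k_2^2\ge2(2s-1).
$$
At $K^\circ=(-st/\sqrt M,\ t)^\top$, the same sum tends to $2$ as $t\to\infty$. Fix $t>1$ so large that
$$
\min_{\mathbb T}(\varphi_++\varphi_-)>\Lambda\,(\varphi_++\varphi_-)(K^\circ). \tag{14}
$$

*Step 2: The loop.* For small $\varepsilon,\kappa>0$, let $\rho=1-\varepsilon^{3/2}$ and take
$$
\xi_1^+=v_1,\qquad \xi_2^+=-\rho\xi_3+\varepsilon v_2,\qquad \xi_3^+=\xi_2,\qquad C^0\xi=\kappa\xi_1+\xi_2 .
$$
This loop is stable and observable. Its transfer function and closed-loop polynomial are
$$
G(z)=\Big(\kappa z,\ \frac{\varepsilon z}{1+\rho z^2}\Big),\qquad
a_K(z)=(1+\kappa k_1z)(1+\rho z^2)+\varepsilon k_2z .
$$
Set $H={\rm diag}(M,1)$ and $K_\sigma=(\sigma s/\sqrt M,0)^\top$. Define $\omega_\sigma\in(0,\pi)$ by $(1+\rho)\cos\omega_\sigma=-\sigma\varepsilon$. The second entry of $G(e^{i\omega_\sigma})$ is
$$
\frac{1}{-\sigma-i\sqrt\varepsilon\,\sin\omega_\sigma}.
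$$
Thus $G(e^{i\omega_\sigma})\to(0,-\sigma)$ as $\varepsilon,\kappa\to0$. At this limit,
$$
(I+KG)^{-1}(K-K_\sigma)=\frac{K}{1-\sigma k_2}-K_\sigma .
$$
The functions $\phi_\sigma$ of Lemma 6 therefore converge to $\varphi_\sigma$, with first derivatives, uniformly on $\mathbb T\cup\{K^\circ\}$.

Choose $\varepsilon$ small, and then $\kappa$ small. Inequalities (12) and (14) then hold for $\phi_\pm$. The convex hull of $\mathbb T\cup\{K^\circ\}$ is also stabilizing, because at $\kappa=0$ the stability condition is $\varepsilon|k_2|<1+\rho$.

We claim that these choices can also ensure
$$
\mathcal D\big[(K^\top HK)O_K^0\big]\succ0\quad\text{on }\partial\mathbb T. \tag{15}
$$
There $\mathcal D(K^\top HK)\ge K^\top HK>0$. It therefore suffices to prove $\mathcal DO_K^0\succ-O_K^0$, or equivalently $\mathcal D\Omega\prec\Omega$ for $\Omega=(O_K^0)^{-1}$.

Use coefficient coordinates for the loop. They do not depend on $K$, because there is one output. In these coordinates, $O_K^0$ is the $3\times3$ Toeplitz matrix with symbol $|a_K|^{-2}$, which extends smoothly to $\kappa=0$. At $\kappa=0$, put $\beta=\varepsilon k_2$. The inverse covariance formula for a second-order autoregression [15] reads
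$$
x^\top\Omega x=\zeta^2+(1-\rho^2)(x_2^2+x_3^2)+2\beta(1-\rho)x_2x_3,\qquad \zeta=x_1+\beta x_2+\rho x_3 .
$$
For $|\beta|\le\rho$, this is at least $\zeta^2+(1-\rho)(x_2^2+x_3^2)$. Since $|\beta|\le\varepsilon$ on $\mathbb T$,
$$
\begin{aligned}
|x^\top(\mathcal D\Omega)x|&=|\beta|\,\big|2\zeta x_2+2(1-\rho)x_2x_3\big|\\
&\le\varepsilon\big((1-\rho)^{-1/2}+1\big)x^\top\Omega x
=(\varepsilon^{1/4}+\varepsilon)\,x^\top\Omega x .
\end{aligned}
$$
For small $\varepsilon$, this gives $\mathcal D\Omega\prec\Omega$. The strict inequality persists on the compact set $\partial\mathbb T$ for small $\kappa>0$, proving (15).

*Step 3: The plant.* Form the seven-state system (11), with stage cost $M\xi_1^2+u_2^2$. Since $\xi_1^+=v_1$ and $u_2=v_2$, its total cost is $M\xi_{1,0}^2+\sum_tv_t^\top Hv_t$. The first term does not depend on $K$.

Let $X={\rm diag}(0_{3\times3},I_4)$. By Lemma 6 and Step 2, for $\gamma$ close to one,
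$$
\mathcal DP_K\succ0\ \text{ on }\partial\mathbb T,\qquad \min_{\mathbb T}J_X>\Lambda J_X(K^\circ). \tag{16}
$$
These are strict inequalities on compact sets of stabilizing gains. They survive adding a small multiple of the identity to each of $Q$, $R$ and $X$. They also survive a small perturbation of $(A,B,C)$, as does stability on the convex hull above. Controllable and observable triples are dense, so Assumption 1 can be met. The change of state $x\mapsto X^{-1/2}x$ makes $X=I$ and preserves (16). This proves (ii).

By (16), $\mathcal DJ_X>0$ on $\partial\mathbb T$ for every $X\succ0$. Every flow (1) thus points strictly inward, and the minimum of $J_X$ over $\mathbb T$ is attained in the interior. This proves (i).

*Step 4: Discrete steps.* Let $\Phi(K)=\lambda k_1^2+k_2^2$. By compactness, there are $\alpha,\delta,U>0$ such that, for all $K\in\mathbb T$ and all $X\succ0$ of trace one,
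$$
\|\nabla J_X(K)\|_F\le U,\qquad \mathcal DJ_X(K)\ge\alpha\ \text{ if }\Phi(K)\ge r^2-\delta .
$$
Moreover,
$$
\Phi(K-\eta\nabla J_X(K))\le\Phi(K)-2\eta\,\mathcal DJ_X(K)+\eta^2U^2 .
$$
If $\Phi(K)\ge r^2-\delta$, the right side is at most $r^2$ for $\eta\le2\alpha/U^2$. Otherwise it is at most $r^2$ whenever $2\eta U+\eta^2U^2\le\delta$. This proves (iii) for the vanilla method.

The natural method divides the step size by $C\Sigma_KC^\top={\rm Tr}(O_KX)$. By observability, this number is bounded below by a positive constant for $K\in\mathbb T$ and ${\rm Tr}(X)=1$. Reducing $\bar\eta$ completes the proof. ∎

### C. Proof of Theorem 4

Take the observable loop
$$
\xi_1^+=v,\qquad \xi_2^+=\xi_1+\tfrac45\xi_2,\qquad C^0\xi=\xi_2 .
$$
Here $G(z)=z^2/(1-\frac45z)$, and the stabilizing set is $(-1/5,1)$. In (11), use $H=1$ and one frequency with $\cos\omega_1=3/5$ and $K_1=24/25$. With stage cost $\xi_1^2$, the total cost is $\xi_{1,0}^2+\sum_tv_t^2$.

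We have ${\rm Re}\,G(e^{i\omega_1})=-19/17$, so
$$
\phi_1(k)=\frac{(k-24/25)^2}{|1+kG(e^{i\omega_1})|^2},\qquad
(\log\phi_1)'(0)=2\Big(\frac{19}{17}-\frac{25}{24}\Big)>0 .
$$
Also $(k^2O_k^0)'=2kO_k^0+k^2(O_k^0)'\succ0$ for small $k>0$. Fix $k_b\in(0,1/5)$ at which both derivatives are positive. By Lemma 6, we can fix $\gamma$ so that
$$
P_{k_b}'\succ0. \tag{17}
$$

Let $X={\rm diag}(0_{2\times2},I_2)$. Then $\mathbb E\sum_tq_{1,t}^2=1$ and
$$
v(z)=-\frac{k-24/25}{1+kG(z)}\,q_1(z).
$$
In particular, $J_X(24/25)=0$. Every stabilizing $k\le k_b$ has $|k|<1/5$, and $|G|\le5$ on the unit circle. For these gains,
$$
J_X(k)\ge\frac14\Big(\frac{19}{25}\Big)^2>\frac18 .
$$
Add a small multiple of the identity to each of $Q$, $R$ and $X$. This can only increase the cost. For a small enough multiple, (17) persists and
$$
J_X(k)>\frac18>\Lambda J_X(24/25)\qquad\text{for all }k\le k_b, \tag{18}
$$
where the cost is now $+\infty$ at every nonstabilizing gain.

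The cost is a supremum of finite-horizon costs, so it is jointly lower semicontinuous in $(A,B,C,k)$. It also satisfies $J_X(k)\ge Rk^2\,CXC^\top$. By compactness, the first inequality in (18) survives small perturbations of $(A,B,C)$. The second inequality, (17), and stability on $[0,24/25]$ survive by continuity. We may therefore meet Assumption 1 and change the state coordinates so that $X=I$.

A monotone step from $k_i\le k_b$ to $k_{i+1}>k_b$ would require ${\rm Tr}(P_{k_b}'X_i)\le0$, contradicting (17). All iterates thus satisfy $k_i\le k_b$, and (18) gives the claim. ∎
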